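# How many retrainings does it take to shrink a training set?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dasgupta, Hsu, Poulis and Zhu (2019) showed how to shrink a training set of size $m$ by interacting with a consistent learner whose hypothesis class is unknown. If the class has VC dimension $d$ and the target has a teaching set of size $t$, their teacher keeps $O(td\log^2 m)$ examples and retrains the learner $O(t\log m)$ times. We ask how much closer to $t$ a teacher can get if it may also withdraw examples and has unlimited computation.

For fixed $t$ and $d\ge 2$, there is a threshold at exactly $dt$ examples. Finding $dt$ examples on which the learner returns the target takes $\Theta(\log m)$ retrainings in the worst case. Finding $dt-1$ takes $\Omega(m)$.

For classes of size at most $N$, and any fixed $t$ and budget $k\ge t$, we determine the number of retrainings to within a factor $O(\log m)$. When $N\le m$ it is $N^{1/\lfloor k/t\rfloor}$ up to this factor, so the exponent improves only at multiples of $t$. All the lower bounds are unconditional and apply to randomized teachers.

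## 1. Introduction

A large training set often contains a small subset from which a learner would produce the same classifier. If the learner is a black box, one has to look for such a subset by experiment: train on some examples, inspect the errors, and try again. Both the size of the subset and the number of experiments matter. This paper is about the tradeoff between them.

Let $\mathcal X$ be a set of $m$ instances and $h^*:\mathcal X\to\{0,1\}$ a target, both known to the teacher. The learner has a class $\mathcal H\ni h^*$ that the teacher does not know. The *error set* of a hypothesis is
$$\Delta(h)=\{x\in\mathcal X: h(x)\ne h^*(x)\}.$$
A *teaching set* (Goldman & Kearns, 1995) is a subset of $\mathcal X$ that meets $\Delta(h)$ for every $h\in\mathcal H\setminus\{h^*\}$. We assume there is one of size at most $t$, and that $m\ge\max(t,2)$.

A *learner* is a map $A$ that assigns to each $S\subseteq\mathcal X$ a hypothesis $A(S)\in\mathcal H$ agreeing with $h^*$ on $S$. In a *call*, the teacher submits a set $S$ and observes $\Delta(A(S))$. A teacher with *budget* $k$ submits sets of size at most $k$. It *succeeds* when it submits such a set and obtains $A(S)=h^*$.

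This is the stopping rule of Dasgupta et al. (2019). Their teacher makes $O(t\log m)$ calls on a growing sequence of sets, and ends with $O(t\log m\log|\mathcal H|)$ examples in expectation. When the aim is to shrink a data set, the sets need not grow, since the learner can be retrained from scratch. We allow this, and we do not charge for computation. Our lower bounds therefore apply to their protocol as well.

Given enough calls, such a teacher reaches size $t$ by trying every $t$-set. The following example shows why it may need many. Let one point $x^*$ be secret, and let the wrong hypotheses be those that are correct on exactly $d-1$ points, none of them $x^*$. The class has VC dimension at most $d$, and $\{x^*\}$ is a teaching set. Any $d$ points succeed immediately. With $d-1$ points, the teacher can only search for $x^*$.

This suggests two questions.

- What is the smallest budget for which logarithmically many calls always suffice?
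- How many calls are needed below that budget?

### 1.1. Contributions

Let $Q_{\rm VC}(k)$ be the least $q$ such that some randomized teacher with budget $k$ succeeds within $q$ calls, with probability at least $1/2$, against every learner whose class has VC dimension at most $d$ and a teaching set of size at most $t$. Define $Q_{\rm fin}(k)$ in the same way for classes of size at most $N$. The teacher knows these parameters.

**A threshold at $dt$.** For fixed $t\ge1$ and $d\ge2$, as $m\to\infty$,
$$Q_{\rm VC}(dt)=\Theta(\log m),\qquad \Omega(m)\le Q_{\rm VC}(dt-1)\le O(m\log m).$$
These bounds are in Theorems 2, 6, 7 and 13. The constant in the upper bound at $dt$ comes from Ramsey's theorem and is very large. At budget $2dt$ we obtain $O(dt^2\log m)$ calls with an absolute constant.

**Exponents below the threshold.** Fix an integer $\alpha\ge1$, a dimension $d\ge2\alpha+2$, a number $0<\epsilon\le1$, and a sufficiently large $t$. For $\alpha t\le k\le(\alpha+1-\epsilon)t$,
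$$\Omega(m^{\lfloor d/\alpha\rfloor})\le Q_{\rm VC}(k)\le O(m^{d/\alpha}\log m)$$
(Theorems 4 and 7). The exponents agree when $\alpha$ divides $d$. For instance, if $d\ge4$, coming within a factor $2-\epsilon$ of $t$ takes $\Theta(m^d)$ calls, which is the order of the largest possible class. A factor of $2$ takes only $O(m^{d/2}\log m)$.

**The tradeoff for finite classes.** Fix any $k\ge t$, and put $\alpha=\lfloor k/t\rfloor$ and $s=(\alpha+1)t-k$. Define
$$\Phi=\min\Big\{N^{1/\alpha},\ (Nm^s)^{1/(\alpha+1)},\ m^t\Big\}.\tag{1}$$
Then $\Omega(\Phi)\le Q_{\rm fin}(k)\le O(\Phi\log m)$ for all $m$ and $N$ (Theorems 5 and 12).

**The factor $\log|\mathcal H|$.** Suppose $q\ge(2t\ln 2m)^2$, $N\ge q^3$ and $m\ge3qt\ln N$. Then the smallest budget attainable with $q$ calls is $\Theta(t\log N/\log q)$, with absolute constants (Corollary 14). In this range, the factor $\log|\mathcal H|$ of Dasgupta et al. can be reduced only by the logarithm of the number of retrainings.

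The upper bounds concern calls rather than running time. Our teacher enumerates the $t$-subsets of $\mathcal X$, so it takes polynomial time only for fixed $t$.

### 1.2. Related work: black-box teaching

The teacher of Dasgupta et al. (2019) simulates the online set cover algorithm of Alon et al. (2009). Cicalese et al. (2020) refine the results for this model, and also treat unrealizable targets and more cooperative learners. Levin (2026) proves a nearly tight unconditional lower bound for randomized online set cover. Online lower bounds charge for every example ever chosen, so they do not constrain a teacher who can withdraw examples.

### 1.3. Related work: hitting sets

With withdrawals, teaching becomes an *implicit hitting set* problem (Chandrasekaran et al., 2011): an oracle either accepts a proposed set or returns a set that it fails to hit. The closest general guarantee we know is the reweighting method of Clarkson (1993) and Brönnimann & Goodrich (1995). Run with random samples as $\epsilon$-nets, it attains budget $O(dt\log 2t)$ in $O(t\log m)$ calls. Our results address the budgets between this value and $t$.

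Exponents of order $1/\alpha$ also occur for explicitly given set cover instances, in the element sampling of Demaine et al. (2014) and in the gap reductions of Lin & Zheng (2026). Lin and Zheng also prove parameterized hardness under bounds on VC dimension, using gadgets built from complements of small sets, as our examples are. In those settings the algorithm can read or sample the constraints. A black-box learner reveals one constraint of its own choosing per call, and our lower bounds measure the cost of that restriction.

Several of our tools have precedents. Lemma 1 is a randomized form of the approximate fingerprint argument of Angluin (1990). Building a query from random consistent candidates follows Bshouty et al. (1996). The trace counting in Lemma 10 is in the spirit of Matoušek (2004).

## 2. Lower bounds on the number of calls

We describe a class by its family of error sets, which has the same VC dimension. For a family $\mathcal D$ of nonempty subsets of $\mathcal X$, let $\mathcal H(\mathcal D)$ be the class with error sets $\mathcal D\cup\{\emptyset\}$.

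The first three examples share a plan. We choose a family that no $k$ points can hit, and then delete the few members that miss a secret $t$-set. The teacher learns nothing about the secret until it encounters a deletion.

**Lemma 1** *Suppose every set of at most $k$ points is disjoint from some member of $\mathcal D$. Let $T$ be a random set of $t$ points with $\Pr(T\cap D=\emptyset)\le p$ for all $D\in\mathcal D$. Then for every teacher with budget $k$ and every $q$, there is a learner against which it succeeds within $q$ calls with probability at most $qp$. This learner's class is contained in $\mathcal H(\mathcal D)$ and has a teaching set of size $t$.*

PROOF: Order $\mathcal H(\mathcal D)$ with $h^*$ last, and let $A_0$ return the first consistent hypothesis. Let $A_T$ do the same within the subclass
$$\mathcal H(\{D\in\mathcal D:D\cap T\ne\emptyset\}),$$
for which $T$ is a teaching set.

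Fix the teacher's coins and run it for $q$ calls against $A_0$. It does not succeed. With probability at least $1-qp$, the set $T$ meets every nonempty error set returned in this run. In that case $A_T$ gives the same answers, by induction on the calls, and the teacher again fails. Averaging over the coins and then fixing $T$ proves the claim. □

Thus success with probability $1/2$ needs at least $1/(2p)$ calls. The proof is unchanged if the teacher may also make exploratory calls on sets larger than $k$. The hard learners simply break ties by a fixed order, and they return $h^*$ only on teaching sets.

In Examples 1–3, we take disjoint *columns* $X_1,\dots,X_t\subseteq\mathcal X$, each of size $M\le m/t$. The secret set $T$ consists of one independent uniform point from each column.

### 2.1. Example 1: Columns with holes

For $1\le\alpha<M$, let
$$\mathcal D=\{X_i\setminus B:\ i\in[t],\ B\subset X_i,\ |B|=\alpha\}.$$

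**Theorem 2** *The class $\mathcal H(\mathcal D)$ has VC dimension at most $\alpha+1$ and size $1+t\binom M\alpha$. It satisfies the conditions of Lemma 1 with $k=(\alpha+1)t-1$ and $p=\alpha/M$. In particular, for all $t\ge1$ and $d\ge2$,*
$$Q_{\rm VC}(dt-1)\ge\frac{\lfloor m/t\rfloor}{2(d-1)}.$$

PROOF: A nonempty shattered set lies inside an error set, and hence inside one column. Among $\alpha+2$ points of a column, every error set contains either none or at least two. So no $\alpha+2$ points are shattered.

A set of at most $(\alpha+1)t-1$ points has at most $\alpha$ points in some column. Choosing $B$ to contain them gives a disjoint member of $\mathcal D$. The set $T$ misses $X_i\setminus B$ exactly when its point in $X_i$ belongs to $B$, which has probability $\alpha/M$.

For the last claim take $\alpha=d-1$ and $M=\lfloor m/t\rfloor$. If $M\le\alpha$, the claim is trivial. □

### 2.2. Example 2: Several columns at once

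An error set spread over $c$ columns misses $T$ with probability only $(\alpha/M)^c$. To keep the VC dimension low, we restrict which columns may appear together. We use the following standard consequence of the deletion method (cf. Erdős & Hajnal, 1966).

**Lemma 3** *Fix $c\ge2$ and $\gamma>0$. For all sufficiently large $t$, there is a family $\mathcal E$ of $c$-subsets of $[t]$ such that any two members share at most one element, and every subset of $[t]$ of size at least $\gamma t$ contains a member.*

PROOF: Select each $c$-set independently with probability $t^{3/2-c}$. There are $O(t^{2c-2})$ pairs of distinct $c$-sets sharing at least two elements. So with probability at least $1/2$, only $O(t)$ such pairs are selected.

A set of size at least $\gamma t$ contains $\Omega(t^{3/2})$ selected sets in expectation. By a Chernoff bound and a union bound, every such set contains $\Omega(t^{3/2})$ of them, except with probability $2^te^{-\Omega(t^{3/2})}$. Take an outcome with both properties, and delete one member of each offending pair. □

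**Theorem 4** *Fix integers $\alpha\ge1$ and $d\ge2\alpha+2$, and $0<\epsilon\le1$. For $t\ge t_0(\alpha,d,\epsilon)$ and $t\le k\le(\alpha+1-\epsilon)t$,*
$$Q_{\rm VC}(k)\ge\frac12\left(\frac{\lfloor m/t\rfloor}{\alpha}\right)^{\lfloor d/\alpha\rfloor}.$$

PROOF: Put $c=\lfloor d/\alpha\rfloor$ and $M=\lfloor m/t\rfloor$. We may assume $M>\alpha$. Take $\mathcal E$ from Lemma 3 with $\gamma=\epsilon/(\alpha+1)$, and let
$$\mathcal D=\Big\{\bigcup_{i\in E}(X_i\setminus B_i):\ E\in\mathcal E,\ B_i\subset X_i,\ |B_i|=\alpha\Big\}.$$

If $|S|\le k$, at most $k/(\alpha+1)\le(1-\gamma)t$ columns contain more than $\alpha$ points of $S$. The remaining columns include some $E\in\mathcal E$, so a member of $\mathcal D$ avoids $S$. Each member misses $T$ with probability $(\alpha/M)^c$. By Lemma 1, it remains to bound the VC dimension by $d$.

Let $Y$ be a nonempty shattered set. It lies in the columns of some $E\in\mathcal E$. As in Example 1, it has at most $\alpha+1$ points in each column. If it meets at most two columns, then $|Y|\le2\alpha+2\le d$.

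Otherwise, take any column $X_i$ that meets $Y$, and a set $D\in\mathcal D$ with $D\cap Y=Y\setminus X_i$. This $D$ meets at least two columns of $E$, so it is built on $E$ itself. It therefore omits just $\alpha$ points of $X_i$, and $|Y\cap X_i|\le\alpha$. Hence $|Y|\le\alpha c\le d$. □

### 2.3. Example 3: Holes of two sizes

When the constraint is the number of hypotheses, we use small holes in the columns where the teacher has few points, and large holes elsewhere.

**Theorem 5** *For all $k\ge t$, we have $Q_{\rm fin}(k)=\Omega(\Phi)$, where $\Phi$ is given by (1) and the constant depends only on $t$ and $k$.*

PROOF: Recall that $k=(\alpha+1)t-s$ with $1\le s\le t$, and put $r=t-s$. Divide each column into $z$ *cells* of equal size, where $z$ divides $M$.

Given $S$ with $|S|\le k$, call the $s$ columns with the fewest points of $S$ *light*, breaking ties by index. Together they contain at most $\alpha s$ points of $S$. Otherwise one of them would contain at least $\alpha+1$, as would every column that is not light. This would give
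$$|S|\ge\alpha s+1+(\alpha+1)r=k+1.$$

Form $D(S)$ from $X_1\cup\dots\cup X_t$ by removing the points of $S$ in light columns, and the cells that meet $S$ in the other columns. Let $\mathcal D=\{D(S):|S|\le k\}$. Then $D(S)$ avoids $S$, and
$$\Pr(T\cap D(S)=\emptyset)\le(k/M)^s(k/z)^r.$$

A member of $\mathcal D$ is specified by the light columns, some number $a\le\alpha s$ of points, and at most $k-a$ cells. Since $z\le M$ and $k-\alpha s=(\alpha+1)r$,
$$1+|\mathcal D|\le1+2^t\sum_{a=0}^{\alpha s}(tM)^a(2tz)^{k-a}\le C\,M^{\alpha s}z^{(\alpha+1)r}$$
for some $C=C(t,k)$. Whenever the right side is at most $N$, we obtain
$$Q_{\rm fin}(k)\ge\frac{M^sz^r}{2k^t}.\tag{2}$$
Indeed, (2) is trivial if $M^sz^r\le k^t$. Otherwise every $D(S)$ meets $T$ with positive probability, so it is nonempty, and Lemma 1 applies.

To choose the parameters, put $N'=N/C$ and $m'=m/t$. If $N'<1$, then $\Phi=O(1)$ and we are done. Otherwise let
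$$\bar M=\min\{m',\,N'^{1/(\alpha s)}\},\qquad \bar z=\min\big\{\bar M,\ (N'/\bar M^{\alpha s})^{1/((\alpha+1)r)}\big\},$$
with $\bar z=1$ if $r=0$. Then $1\le\bar z\le\bar M$. The integers $z=\lfloor\bar z\rfloor$ and $M=z\lfloor\bar M/z\rfloor$ are admissible in (2), and they are at least $\bar z/2$ and $\bar M/2$.

According to where the minima are attained, $\bar M^s\bar z^r$ equals
$$N'^{1/\alpha},\qquad (N'm'^s)^{1/(\alpha+1)},\qquad\text{or}\qquad m'^t.$$
Each of these is $\Omega(\Phi)$. □

### 2.4. Example 4: Thresholds in an unknown order

The last example shows that logarithmically many calls are needed at any fixed budget. Unlike the others, it uses the restriction that every call has size at most $k$.

**Theorem 6** *For all $d\ge1$ and $k\ge t$,*
$$Q_{\rm VC}(k)\ge\frac{\ln(m+1)}{2(1+\ln 2k)}.$$

PROOF: Order $\mathcal X$ uniformly at random, and let the error sets be the prefixes of this order. The class has VC dimension $1$, and the first point is a teaching set. The learner returns the longest prefix disjoint from the submitted set.

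Fix the teacher's coins. Let $P_i$ be the shortest prefix returned in the first $i$ calls, with $P_0=\mathcal X$, and let $L_i=|P_i|$. None of these calls contained a point of $P_i$. Permuting $P_i$ therefore leaves the transcript unchanged, so its internal order is uniform given the transcript.

Put $Z_i=(L_i+1)/(L_{i+1}+1)$. Suppose $L_i\ge1$ and $u\ge1$. The event $Z_i>u$ requires one of the next submitted points to lie in $P_i$ with rank below $(L_i+1)/u$. Its conditional probability is at most $k(L_i+1)/(uL_i)\le2k/u$. If $L_i=0$, then $Z_i=1$. Integrating the tail gives $\mathbb E\ln Z_i\le1+\ln2k$.

Success within $q$ calls means $\sum_{i<q}\ln Z_i=\ln(m+1)$. By Markov's inequality, this has probability at most $q(1+\ln2k)/\ln(m+1)$. □

## 3. Teaching with unions of candidates

Call a $t$-subset of $\mathcal X$ a *candidate* if it meets every error set seen so far. A teacher who submits a single candidate may get back an error set that rules out almost no others. It is harder for the learner to be so uninformative about several random candidates at once.

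### 3.1. A teaching procedure

The procedure in Figure 1 has an integer parameter $\alpha\ge1$ and uses budget $\alpha t$.

> 1. Let $V$ be the family of all $t$-subsets of $\mathcal X$.
> 2. Repeat:
>    - Draw $T_1,\dots,T_\alpha$ independently and uniformly from $V$.
>    - Submit $S=T_1\cup\dots\cup T_\alpha$ and observe $D=\Delta(A(S))$.
>    - Remove from $V$ every set disjoint from $D$.
>    - If $D=\emptyset$, stop and output $S$.

*Figure 1.* Teaching with a union of $\alpha$ random candidates.

By Ramsey's theorem (1930), there is an integer $R=R(d,t)$ with the following property. Whenever the $(d+1)$-subsets of $[R]$ are colored with $t^{d+1}$ colors, there are $2d+1$ elements all of whose $(d+1)$-subsets have the same color.

**Theorem 7** *Suppose $\mathcal H$ has a teaching set of size at most $t$. With probability at least $1/2$, the procedure of Figure 1 succeeds within $\lceil Kt\ln2m\rceil$ calls, where $K$ may be taken as follows.*

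*(a) If $|\mathcal H|\le N$, then $K=2N^{1/\alpha}$.*

*(b) If $\mathcal H$ has VC dimension at most $d$ and $\alpha>d\ge1$, then $K=4\alpha(2e\alpha t/d)^{d/(\alpha-d)}$.*

*(c) If $\mathcal H$ has VC dimension at most $d$ and $\alpha=d\ge1$, then $K=R(d,t)^{d+1}$.*

*In addition, the procedure never makes more than $|\mathcal H|$ calls.*

We will use Sauer's lemma (1972): a family of VC dimension at most $d$ has at most $(eu/d)^d$ traces on any set of at most $u$ points, provided $u\ge d$. With part (a), it gives $Q_{\rm VC}(\alpha t)=O(m^{d/\alpha}\log m)$ for fixed $d,t,\alpha$. With the final assertion, it gives $Q_{\rm VC}(t)=O(m^d)$. Part (b) with $\alpha=2d$ gives $Q_{\rm VC}(2dt)=O(dt^2\log m)$.

### 3.2. Proof of Theorem 7

Each submitted set meets all earlier error sets, so the learner never repeats a hypothesis. This proves the final assertion.

For the rest, condition on the history before some call. For $D\subseteq\mathcal X$, let $p(D)$ be the fraction of $V$ that is disjoint from $D$. The *progress* of the call is
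$$\eta=\mathbb E\,p\big(\Delta(A(S))\big).$$

**Lemma 8** *If the progress is at least $1/K$ at every call, then the teacher succeeds within $\lceil Kt\ln2m\rceil$ calls with probability at least $1/2$. This holds however the sets $S$ are drawn.*

PROOF: Pad a teaching set to size exactly $t$. It stays in $V$ until a call succeeds, at which point $V$ becomes empty. The probability of no success in $q$ calls is thus at most the expected size of $V$ after those calls. This is at most $m^te^{-q/K}$, which is at most $1/2$ for the stated $q$. □

The next three lemmas bound the progress in cases (a), (b) and (c).

**Lemma 9** *If $|\mathcal H|\le N$, then $\eta\ge\frac12N^{-1/\alpha}$.*

PROOF: A fixed error set $D$ avoids $S$ with probability $p(D)^\alpha$. By a union bound, $\Pr(p(\Delta(A(S)))\le u)\le Nu^\alpha$. Hence
$$\eta\ge\int_0^{N^{-1/\alpha}}(1-Nu^\alpha)\,du=\frac{\alpha}{\alpha+1}N^{-1/\alpha}.\qquad\square$$

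For the VC bounds we consider a larger sample, used only in the analysis. Draw $T_1,\dots,T_n$ independently and uniformly from $V$. For each $\alpha$-subset $I\subseteq[n]$, let
$$D_I=\Delta\Big(A\Big(\bigcup_{i\in I}T_i\Big)\Big).$$
By consistency, $D_I$ avoids $T_i$ for all $i\in I$. Call $I$ *clean* if $D_I$ meets $T_j$ for every $j\notin I$. For each such $j$, we have $\Pr(D_I\cap T_j=\emptyset)=\eta$. Therefore
$$\Pr(I\text{ is not clean})\le n\eta.\tag{3}$$

**Lemma 10** *If the VC dimension is at most $d$ and $\alpha>d$, then $\eta\ge1/(4\alpha\rho)$, where $\rho=(2e\alpha t/d)^{d/(\alpha-d)}$.*

PROOF: Take $n=\lceil\alpha\rho\rceil\le2\alpha\rho$. A clean $I$ can be recovered from the trace of $D_I$ on $T_1\cup\dots\cup T_n$, as the set of indices whose candidates it misses. By Sauer's lemma, at most $(ent/d)^d$ sets are clean. The total number of sets $I$ is
$$\binom n\alpha\ge\Big(\frac n\alpha\Big)^\alpha\ge\Big(\frac n\alpha\Big)^d\rho^{\alpha-d}=2^d\Big(\frac{ent}d\Big)^d.$$
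So at least half of them are not clean, and (3) gives $n\eta\ge1/2$. □

At $\alpha=d$ this count is insufficient, because there is room for more than $\binom nd$ traces. Instead we construct a shattered set directly. The target $h^*$ supplies one of the required patterns.

**Lemma 11** *If the VC dimension is at most $d$ and $\alpha=d$, then $\eta\ge R(d,t)^{-(d+1)}$.*

PROOF: Take $n=R(d,t)$. We show that in every outcome, some $d$-subset of $[n]$ is not clean. Then (3) gives $1\le\binom nd n\eta\le n^{d+1}\eta$.

Suppose that all $d$-subsets are clean, and write $T_j=\{x_{j,1},\dots,x_{j,t}\}$. Consider $J=\{j_0<\dots<j_d\}\subseteq[n]$. For each $g\in\{0,\dots,d\}$, the set $J\setminus\{j_g\}$ is clean, so there is a least $c_g\in[t]$ with
$$x_{j_g,c_g}\in D_{J\setminus\{j_g\}}.$$
Color $J$ by $(c_0,\dots,c_d)$.

By the choice of $n$, there are $2d+1$ indices on which this coloring is constant. Rename them $0,1,\dots,2d$ in increasing order, and let $(c_0,\dots,c_d)$ be the common color. For any $d$-set $I$ of these indices and any other index $j$ among them,
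$$|\{i\in I:i<j\}|=g\quad\Longrightarrow\quad x_{j,c_g}\in D_I.\tag{4}$$

Put $y_g=x_{2g,c_g}$ for $g=0,\dots,d$. Given a nonempty $P\subseteq\{0,\dots,d\}$, define
$$I=\{2g:g\notin P\}\ \cup\ \{2g+1:g\in P,\ g\ne\max P\}.$$
Every $g$ except $\max P$ contributes one element, so $I$ is a $d$-subset of $\{0,\dots,2d\}$. We check which points $y_g$ lie in $D_I$.

- If $g\notin P$, then $2g\in I$. So $D_I$ avoids $T_{2g}$, and $y_g\notin D_I$.
- If $g\in P$, then $2g\notin I$. Each of $0,\dots,g-1$ contributes an element of $I$ below $2g$, and all other elements of $I$ exceed $2g$. By (4), $y_g\in D_I$.

Thus $y_g\in D_I$ exactly when $g\in P$. Taking $P$ to be a singleton shows that the $y_g$ are distinct. The empty pattern is realized by $\Delta(h^*)=\emptyset$. So the error sets shatter $d+1$ points, a contradiction. □

Lemmas 8–11 prove Theorem 7.

## 4. Budgets between multiples of $t$

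When $k=(\alpha+1)t-s$, there is room for one more candidate if it shares $s$ points with another. This accounts for the middle term of (1).

**Theorem 12** *For all $k\ge t$, we have $Q_{\rm fin}(k)=O(\Phi\,t\log m)$, with an absolute constant.*

PROOF: Theorem 7(a) handles the term $N^{1/\alpha}$, and trying all $t$-sets handles $m^t$.

For the middle term, fix an order on $\mathcal X$. Partition $V$ into at most $m^s$ groups according to the first $s$ points of each candidate. Draw $T_1,\dots,T_\alpha$ as before, and then draw $T'$ uniformly from the group of $T_\alpha$. Submit
$$S=T_1\cup\dots\cup T_\alpha\cup T',$$
which has at most $(\alpha+1)t-s=k$ points.

Let $\pi_G$ be the fraction of $V$ in group $G$, and call $G$ *large* if $\pi_G\ge1/(4m^s)$. The group of $T_\alpha$ is large with probability at least $3/4$.

Fix an error set $D$, and let $p_G$ be the fraction of $G$ that it misses, so that $p(D)=\sum_G\pi_Gp_G$. The probability that the group of $T_\alpha$ is large and $D$ avoids $S$ equals
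$$p(D)^{\alpha-1}\sum_{G\text{ large}}\pi_Gp_G^2\ \le\ 4m^sp(D)^{\alpha-1}\sum_G(\pi_Gp_G)^2\ \le\ 4m^sp(D)^{\alpha+1}.$$
With $u=(16Nm^s)^{-1/(\alpha+1)}$, a union bound gives
$$\Pr\big(p(\Delta(A(S)))\le u\big)\le\tfrac14+4Nm^su^{\alpha+1}=\tfrac12.$$
The progress is therefore at least $u/2\ge\frac18(Nm^s)^{-1/(\alpha+1)}$, and Lemma 8 completes the proof. □

Just below the threshold $dt$, guessing one point of a teaching set matches Theorem 2 up to a logarithmic factor.

**Theorem 13** *For fixed $t\ge1$ and $d\ge2$, we have $Q_{\rm VC}(dt-1)=O(m\log m)$.*

PROOF: If $t=1$, try every singleton. Otherwise, for each $x\in\mathcal X$, run the procedure of Figure 1 with parameters $t-1$ and $\alpha=d$ on the learner $S\mapsto A(S\cup\{x\})$. End a run if its candidates are exhausted or it reaches the number of calls in Theorem 7(c). Every call has size at most $d(t-1)+1\le dt-1$.

The modified learner uses the class $\{h\in\mathcal H:x\notin\Delta(h)\}$. If $x$ belongs to a teaching set of size $t$ for $\mathcal H$, this class has a teaching set of size $t-1$. That run succeeds with probability at least $1/2$. □

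## 5. The smallest budget for a given number of calls

Finally, we fix the number of calls and optimize the budget. Here $t$ may grow with $m$.

**Corollary 14** *Let $q$ be an integer with $q\ge(2t\ln2m)^2$, and suppose $N\ge q^3$ and $m\ge3qt\ln N$. The least $k$ with $Q_{\rm fin}(k)\le q$ is $\Theta(t\ln N/\ln q)$, with absolute constants.*

PROOF: For the upper bound take $\alpha=\lceil2\ln N/\ln q\rceil$. Then $N^{1/\alpha}\le\sqrt q$, so Theorem 7(a) uses at most $q$ calls.

For the lower bound, the assumptions give $q\ge8$ and $t\le\sqrt q/2$. Hence $(N-1)/t\ge N^{5/6}\ge3eq$. Put
$$\alpha=\left\lfloor\frac{\ln((N-1)/t)}{\ln(3eq)}\right\rfloor,\qquad M=3\alpha q.$$
Then $1\le\alpha\le\ln N$, so $M\le m/t$. The class in Theorem 2 has size at most $1+t(3eq)^\alpha\le N$.

By Lemma 1, every teacher with budget below $(\alpha+1)t$ has a learner against which its success probability within $q$ calls is at most $q\alpha/M=1/3$. Therefore
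$$k\ge(\alpha+1)t>\frac{5t\ln N}{6\ln(3eq)}=\Omega\Big(\frac{t\ln N}{\ln q}\Big).\qquad\square$$

## 6. Open questions

For VC classes and $\alpha<d$, we have not determined the exponent of $m$ at budget $\alpha t$ in general when $\alpha$ does not divide $d$, or when $d<2\alpha+2$. At budget exactly $dt$, we do not know whether the Ramsey constant can be replaced by a polynomial in $d$ and $t$.
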